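\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bi}{\mathbf{i}}

\begin{document}

\title{On the maximum number of facets of the polytope\\ of a binary linear constituent code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $F(n,m)$, the largest number of facets of the polytope of a binary linear code of length $n$ with $m$ parity checks. This number governs the worst-case cost of the method of Burshtein and Goldenberg for finding the fundamental polytope and the fractional distance of a generalized LDPC code. Three results are proved. First, if $m/\log_2 n\to\rho>0$ and $\rho$ avoids a discrete set of critical values, then $F(n,m)^{1/n}$ converges to an even integer. The limit is $2$ for $\rho<1$, and it is $2t$ for $1/h(1/t)<\rho<1/h(1/(t+1))$, where $t\ge2$ and $h$ is the binary entropy function. Second, if $m\le n$ and $m/\log_2 n\to\infty$, then $F(n,m)=(m/\log_2 n)^{(1+o(1))n}$. Third, in the first regime a complete linear description of the polytope can be computed in time $2^{o(n)}F(n,m)$. The upper bounds use the polynomial method from the cap set problem. The matching codes are built from multicolored sum-free sets.
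\end{abstract}

\section{Introduction}\label{sec:intro}

Linear programming (LP) decoding~\cite{FWK} replaces each constraint of a code by the convex hull of the words that satisfy it. For a single parity check on $n$ bits, this polytope is cut out of the unit cube by $2^{n-1}$ explicit inequalities. In a generalized LDPC (GLDPC) code the constraints are arbitrary linear constituent codes, and such constraints also arise when check nodes are merged. Burshtein and Goldenberg~\cite{BG} showed how to handle a constituent code with $m$ parity checks in an iterative LP decoder, using its $2^m$-state trellis~\cite{Wolf}. To bound the fractional distance, they list the facets of the constituent polytope by the double description method and solve one LP for each facet that misses the origin. They found $70$ facets for the $(7,4)$ Hamming code, and they expected the method to remain feasible for practical constituent codes.

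However, no implementation of this method can be faster than its output is long, and little is known about the number of facets. Barahona and Gr\"otschel~\cite{BaGr} characterized the codes for which the inequalities of the individual dual codewords suffice. Gomory~\cite{Gomory} characterized the facets of a closely related polyhedron and tabulated small cases. A general $0/1$ polytope in $\R^n$ has $O((n-2)!)$ facets~\cite{FKR}. Superexponential lower bounds for such polytopes were proved in~\cite{BP,GGM,Friedland}, and Castillo and Ferroni~\cite{CF} recently reached $(n-\lceil2\log_2n\rceil-1)!$. These lower bounds do not concern linear codes, and the upper bound ignores the redundancy. In particular, they do not decide whether a code with a trellis of polynomial size can have superexponentially many facets.

We determine the growth of the worst case. Let $F(n,m)$ be the largest number of facets of the polytope of a binary linear code of length $n$ with $m$ parity checks. Logarithms are to base $2$, and $h$ is the binary entropy function. Put
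\begin{equation}\label{eq:rho}
\rho_1=0,\qquad \rho_t=\frac1{h(1/t)}\quad(t\ge2).
\end{equation}
First, we show that
\[
F(n,m)=(2t)^{n+o(n)}\qquad\text{if}\quad \frac m{\log n}\to\rho\in(\rho_t,\rho_{t+1}).
\]
The growth rate is thus a step function of $\rho$. It takes the values $2,4,6,8,\ldots$ and jumps at $\rho=1,\ 1.089,\ 1.233,\ldots$. We do not determine it at the jumps themselves. Second, we show that $F(n,m)=(m/\log n)^{(1+o(1))n}$ when $m\le n$ and $m/\log n\to\infty$. Hence the worst case is singly exponential exactly when $2^m$ is polynomial in $n$, and linear codes of any fixed rate in $(0,1)$ can have $n^{(1-o(1))n}$ facets. Third, for $\rho<\rho_{t+1}$ we compute a complete linear description of the polytope in time $(2t)^{n+o(n)}$. For $\rho\in(\rho_t,\rho_{t+1})$, the first result shows that no method can have a smaller base in the worst case.

Several ideas are taken from earlier work. The passage from a code to its cosets is the switching operation of~\cite{BaGr}. The polynomial argument is due to Croot, Lev and Pach~\cite{CLP} and to Ellenberg and Gijswijt~\cite{EG}, in the form given by Tao~\cite{Tao}. Our use of it to replace summands by members of a small set is close to the arguments of Ellenberg~\cite{Ellenberg} and of Sawin and Tao~\cite{ST}. Counting by volume goes back to B\'ar\'any (see~\cite{Ziegler}), and the sparsity of constraints was used to count faces in~\cite{GYY}. The lower bound uses the staircase triangulation of a product of simplices. For the cube, this triangulation underlies~\cite{CF}, where quadratic heights are likewise fixed by auxiliary coordinates. The only deep result that we use without proof is the theorem of Lov\'asz and Sauermann~\cite{LS} on multicolored sum-free sets, which extends~\cite{FK,KSS}.

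Section~\ref{sec:prelim} relates the facets of a code polytope to the vertices of a polyhedron of weights. Section~\ref{sec:upper} gives the upper bound. Section~\ref{sec:pin} shows how to force prescribed weights on a few coordinates, and Section~\ref{sec:lower} uses this to build codes with many facets. The bounds are combined in Section~\ref{sec:rate}, and the algorithm appears in Section~\ref{sec:alg}. Numerical values are listed in Section~\ref{sec:num}, and Section~\ref{sec:conc} concludes.

\section{Code polytopes and coset polyhedra}\label{sec:prelim}

Let $H$ be a binary $m\times n$ matrix with columns $\bh_1,\ldots,\bh_n$, and let $\cC$ be its kernel. The rows need not be independent. The code polytope $\cQ(\cC)$ is the convex hull of $\cC$ in $\R^n$. We identify a binary vector with its support. Sums of columns are taken over $\F$, while inner products $\pi\cdot v$ are taken over $\R$.

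If columns are appended to $H$, the old polytope becomes a face of the new one. Each facet of this face is its intersection with a facet of the new polytope. Hence $F(n,m)$ is nondecreasing in $n$. It is also nondecreasing in $m$, since zero rows may be appended.

For a nonzero syndrome $\sigma$ in the column space of $H$, let $\cC_\sigma=\{v\in\{0,1\}^n:Hv=\sigma\}$. Define the \emph{coset polyhedron}
\[
\cP_\sigma=\{\pi\in\R^n:\ \pi\ge0,\ \ \pi\cdot v\ge1\ \ \forall v\in\cC_\sigma\},
\]
and let $\cV_\sigma$ be its vertex set. Then $\cP_\sigma=\operatorname{conv}(\cV_\sigma)+\R^n_{\ge0}$, and every nonempty face of $\cP_\sigma$ contains a vertex. We call $\pi\cdot v$ the \emph{weight} of $v$, and we call $v\in\cC_\sigma$ \emph{tight} if its weight is $1$. A point is \emph{positive} if all its coordinates are positive. A positive point of $\cP_\sigma$ is a vertex if and only if its tight vectors span $\R^n$.

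For $s\in\cC_\sigma$ and $\pi\in\cP_\sigma$, the inequality
\begin{equation}\label{eq:ineq}
\sum_{a\notin s}\pi_ac_a+\sum_{a\in s}\pi_a(1-c_a)\ge1
\end{equation}
is valid for $\cQ(\cC)$. Indeed, at a codeword $c$ its left side is the weight of $c\oplus s\in\cC_\sigma$.

\begin{lemma}\label{lem:desc}
$\cQ(\cC)$ is the set of $c\in[0,1]^n$ that satisfy~\eqref{eq:ineq} for all binary $s\notin\cC$ and all $\pi\in\cV_{Hs}$.
\end{lemma}

\begin{IEEEproof}
Let $c$ satisfy these inequalities, and let $w\in\R^n$. Put $s=\{a:w_a<0\}$ and $\pi_a=|w_a|$. Then $w\cdot c-w\cdot s$ is the left side of~\eqref{eq:ineq}. The minimum of this expression over the codewords is $\mu=\min\{\pi\cdot v:Hv=Hs\}$. Its value at $c$ is at least $\mu$. This is clear if $\mu=0$, and otherwise it follows from $\pi/\mu\in\operatorname{conv}(\cV_{Hs})+\R^n_{\ge0}$. So no hyperplane separates $c$ from $\cC$.
\end{IEEEproof}

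\begin{lemma}\label{lem:facets}
If $\cP_\sigma$ has $V\ge2$ positive vertices, then they give $V|\cC|$ distinct facets of $\cQ(\cC)$. At most $V(n+1)^m$ of these contain the origin.
\end{lemma}

\begin{IEEEproof}
The tight vectors of a positive vertex $\pi$ affinely span the hyperplane $\pi\cdot x=1$. There are at least two such hyperplanes, so $\cC_\sigma$ affinely spans $\R^n$. For $s\in\cC_\sigma$, the map that replaces $c_a$ by $1-c_a$ for $a\in s$ is an affine bijection taking $\cC$ onto $\cC_\sigma$. Hence $\cQ(\cC)$ has dimension $n$, and~\eqref{eq:ineq} defines a facet for each of the $V|\cC|$ pairs $(\pi,s)$. The inner normal of this facet determines $s$ by its signs, and it determines $\pi$ up to scale. The scale is fixed by $\min_{v\in\cC_\sigma}\pi\cdot v=1$.

The facet contains the origin only if $s$ is tight. The columns in a tight vector are linearly independent, since removing a nonempty subset with sum zero would lower the weight. So such an $s$ has at most $m$ ones.
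\end{IEEEproof}

\section{An upper bound on the number of facets}\label{sec:upper}

A tight vector may have as many as $m$ ones. In this section we show that it suffices to consider vectors with at most $t$ ones outside a small set of columns.

Fix an integer $t\ge1$, and put $D=\lfloor m/(t+1)\rfloor$. For $x\in\F^m$, let $\phi(x)\in\F^\beta$ list the values at $x$ of all multilinear monomials of degree at most $D$. By the standard entropy estimate,
\begin{equation}\label{eq:beta}
\beta=\sum_{d=0}^D\binom md\le2^{mh(1/(t+1))}.
\end{equation}

\begin{lemma}\label{lem:clp}
Let $U_1,\ldots,U_{t+1}\subseteq\{1,\ldots,n\}$ satisfy $\sum_{a\in U_j}\phi(\bh_a)=0$ for each $j$. Then for every $\tau\in\F^m$, the number of tuples $(a_1,\ldots,a_{t+1})\in U_1\times\cdots\times U_{t+1}$ with $\sum_j\bh_{a_j}=\tau$ is even.
\end{lemma}

\begin{IEEEproof}
Over $\F$, the indicator of $x_1+\cdots+x_{t+1}=\tau$ is
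\[
\prod_{k=1}^m(1+\tau_k+x_{1,k}+\cdots+x_{t+1,k}).
\]
Each term of the expansion is a product of multilinear monomials, one in each $x_j$, whose degrees add up to at most $m$. One of them, say the $j$th, has degree at most $D$. The sum of the term over all tuples factorizes, and its $j$th factor is zero by assumption.
\end{IEEEproof}

Call $B\subseteq\{1,\ldots,n\}$ a \emph{basis} if the vectors $\phi(\bh_a)$, $a\in B$, form a basis of the span of $\phi(\bh_1),\ldots,\phi(\bh_n)$. All bases have the same size, which is at most $\beta$. So there are at most $n^\beta$ bases. For $a\notin B$, let $B(a)$ be the unique subset of $B$ with $\phi(\bh_a)=\sum_{a'\in B(a)}\phi(\bh_{a'})$. Let $\cP_{\sigma,B}$ be the polyhedron defined by
\begin{align}
\pi_a&\ge0&&\forall a,\label{eq:PB1}\\
\pi_a-\pi_{a'}&\ge0&&\forall a\notin B,\ a'\in B(a),\label{eq:PB2}\\
\pi\cdot v&\ge1&&\forall v\in\cC_\sigma\text{ with }|v\setminus B|\le t.\label{eq:PB3}
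\end{align}

\begin{lemma}\label{lem:exchange}
$\cP_\sigma=\bigcup_B\cP_{\sigma,B}$, where the union is over all bases. Consequently, each vertex of $\cP_\sigma$ is a vertex of some $\cP_{\sigma,B}$.
\end{lemma}

\begin{IEEEproof}
Given $\pi\in\cP_\sigma$, scan the columns in order of nondecreasing weight. Put $a$ in $B$ if $\phi(\bh_a)$ is not spanned by the vectors chosen so far. For $a\notin B$, all members of $B(a)$ precede $a$. Hence $\pi\in\cP_{\sigma,B}$.

Conversely, let $\pi\in\cP_{\sigma,B}$ and $v\in\cC_\sigma$. We prove $\pi\cdot v\ge1$ by induction on $|v\setminus B|$. By~\eqref{eq:PB3} we may assume that $v\setminus B$ contains distinct elements $a_1,\ldots,a_{t+1}$. Apply Lemma~\ref{lem:clp} with $U_j=\{a_j\}\cup B(a_j)$ and $\tau=\sum_j\bh_{a_j}$. It gives a second tuple $(a'_1,\ldots,a'_{t+1})$ with the same sum. Form $v'$ from $v$ by deleting the $a_j$ and then adding the $a'_j$ modulo $2$. Then $v'\in\cC_\sigma$, and by~\eqref{eq:PB1} and~\eqref{eq:PB2},
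\[
\pi\cdot v'\le\pi\cdot v-\sum_j\pi_{a_j}+\sum_j\pi_{a'_j}\le\pi\cdot v.
\]
Each $a'_j$ either equals $a_j$ or lies in $B$, and the latter happens at least once. So $|v'\setminus B|<|v\setminus B|$, and $\pi\cdot v'\ge1$ by induction.

The last assertion holds because an extreme point of a convex set is extreme in any convex subset that contains it.
\end{IEEEproof}

\begin{lemma}\label{lem:volume}
$\cP_{\sigma,B}$ has at most $t^n(2n)^\beta$ vertices. The same holds if the right sides of~\eqref{eq:PB1}--\eqref{eq:PB3} are changed arbitrarily.
\end{lemma}

\begin{IEEEproof}
The coefficient vectors of~\eqref{eq:PB1}--\eqref{eq:PB3} are integral. Together with the origin, they lie in the convex body
\[
\mathcal K=\Big\{y:\ y_a\ge0\ \ \forall a\notin B,\quad\sum_{a\notin B}y_a\le t,\quad|y_a|\le1\ \ \forall a\in B\Big\}.
\]
At each vertex choose $n$ linearly independent constraints that hold with equality. Their coefficient vectors and the origin span a simplex in $\mathcal K$ of volume at least $1/n!$. If $y$ is interior to this simplex, then the vertex is the unique minimizer of $y\cdot\pi$ over the polyhedron. So the simplices of distinct vertices have disjoint interiors. Their number is at most
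\[
n!\operatorname{vol}(\mathcal K)=n!\,\frac{t^{n-|B|}}{(n-|B|)!}\,2^{|B|}\le t^n(2n)^\beta.
\]
\end{IEEEproof}

\begin{proposition}\label{prop:upper}
For all $n,m,t\ge1$, with $\beta$ as in~\eqref{eq:beta},
\[
|\cV_\sigma|\le t^n(2n^2)^\beta\qquad\text{and}\qquad F(n,m)\le2n+(2t)^n(2n^2)^\beta.
\]
\end{proposition}

\begin{IEEEproof}
The first bound follows from Lemmas~\ref{lem:exchange} and~\ref{lem:volume} by summing over the bases. The second follows from Lemma~\ref{lem:desc}, since there are fewer than $2^n$ choices of $s$.
\end{IEEEproof}

\emph{Discussion.} The choice $t=m$ gives $\beta=1$ and $F(n,m)\le2n+2n^2(2m)^n$. This is essentially what the volume argument gives on its own, and it is superexponential even for Hamming codes. Lemma~\ref{lem:exchange} allows a constant $t$ whenever $m=O(\log n)$.

\section{Forcing prescribed weights with few additional checks}\label{sec:pin}

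For the lower bound we need a face of a coset polyhedron on which some coordinates take values of our choice. We build it from the Fano plane. Its points are the seven nonzero vectors of $\F^3$, and its lines are the seven triples with sum zero. Its incidence matrix $A$ is nonsingular over $\R$, because $AA^T$ has $3$ on the diagonal and $1$ elsewhere.

\begin{lemma}\label{lem:fano}
For every $p\ge1$ there are a binary $(3p+1)\times(6p+1)$ matrix, a syndrome $\tau$, a positive vertex $\kappa$ of the coset polyhedron of $\tau$, and a tight vector $v^*$, with the following property. Every integer multiple of $3^{-p}$ in $(0,1)$ is the weight of a subset of $v^*$.
\end{lemma}

\begin{IEEEproof}
Start with the $1\times1$ matrix $(1)$ and with $\tau=\kappa=v^*=1$. Repeat the following step $p$ times. Choose a column $\bq$ of smallest weight $w$ in $v^*$. Append three zero rows to the matrix and to $\tau$. Replace the chosen column by the seven columns $(\bq,u)$, $u\in\F^3\setminus\{0\}$, each of weight $w/3$. In $v^*$, replace it by the three columns of one line.

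The step preserves feasibility. In a member of the new coset, the selected points $u$ have sum zero. If their number is even, their columns cancel and can be dropped. If it is odd, it is at least three, and their columns can be replaced by $\bq$. Either way we obtain a member of the old coset of no larger weight.

The step also preserves the vertex property. Every old tight vector gives a new tight vector when $\bq$, if present, is replaced by any line. Let $y$ be orthogonal to all the new tight vectors. The seven versions of $v^*$ show that $y$ has the same sum on every line. So $y$ is constant on the seven new columns. Assigning three times this constant to $\bq$ gives a vector orthogonal to all the old tight vectors. That vector is zero, and hence $y=0$.

At the end, $v^*$ has at least two columns of each of the weights $3^{-1},\ldots,3^{-p}$. The claim follows by ternary expansion.
\end{IEEEproof}

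\begin{proposition}\label{prop:pin}
Let $Y$ be a set of columns of $H$, none equal to $0$ or $\sigma$. For $a\in Y$, let $\gamma_a\in(0,1/2]$ be an integer multiple of $3^{-p}$. One can append $(3p-1)|Y|$ rows and $(6p+1)|Y|$ columns to $H$, extending $\sigma$ and the old columns by zeros, so that the new coset polyhedron has a face $\Phi$ with the following properties.
\begin{enumerate}
\item Every point of $\Phi$ gives weight $\gamma_a$ to each $a\in Y$, and positive weight to each new column.
\item Let $\pi\in\cP_\sigma$. Suppose that for each $a\in Y$ we have $\pi_a=\gamma_a$, and $\pi\cdot u\ge\gamma_a$ for all binary $u$ with $Hu=\bh_a$. Then $\pi$ extends to a point of $\Phi$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
For each $a\in Y$ take a copy of the matrix of Lemma~\ref{lem:fano}. Choose $S_a\subset v^*$ of weight $\gamma_a$, and let $\bq_a$ be the sum of its columns. A set of columns with sum $\bq_a$ has $\kappa$-weight at least $\gamma_a$, since adding $v^*\setminus S_a$ to it modulo $2$ gives a set with sum $\tau$. Likewise, a set with sum $\tau+\bq_a$ has weight at least $1-\gamma_a$. In particular $\bq_a\notin\{0,\tau\}$.

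Complete $\tau,\bq_a$ to a basis of $\F^{3p+1}$. Map $\tau$ to $\sigma$ and $\bq_a$ to $\bh_a$. Map the other basis vectors to the unit vectors of $3p-1$ new rows reserved for $a$. The images of the $6p+1$ columns under this linear map are the new columns belonging to $a$.

The tight vectors of each copy now lie in the enlarged coset of $\sigma$, and so does $(v^*\setminus S_a)\cup\{a\}$. Let $\Phi$ be the face on which all these vectors are tight. Since $\kappa$ is a positive vertex, these equations hold exactly when each copy has the weights $\kappa$ and each $a\in Y$ has the weight $\gamma_a$. This proves 1).

For 2), extend $\pi$ by $\kappa$ on each copy. We must show that every member $v$ of the enlarged coset has weight at least $1$. The part of $v$ in the copy belonging to $a$ sums to zero on the rows reserved for $a$. So its sum is $0$, $\bh_a$, $\sigma+\bh_a$ or $\sigma$, and its weight is at least $0$, $\gamma_a$, $1-\gamma_a$ or $1$, respectively. We are done if some part is of the fourth type. We are also done if two parts are of the third type, because $\gamma_a\le1/2$.

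Otherwise, drop the parts of the first type, and replace each part of the second type by the column $a$, added modulo $2$. The weight does not increase. If no part is left, we have a member of $\cC_\sigma$. If one part of the third type is left, the old columns sum to the corresponding $\bh_a$. The total weight is then at least $\gamma_a+(1-\gamma_a)=1$.
\end{IEEEproof}

\section{Constituent codes with many facets}\label{sec:lower}

A \emph{$t$-colored sum-free set} of size $L$ in $\F^r$ is an array of vectors $\bz_{b,l}$, $1\le b\le t$, $1\le l\le L$, such that
\begin{equation}\label{eq:sumfree}
\bz_{1,l_1}+\cdots+\bz_{t,l_t}=0\quad\Longleftrightarrow\quad l_1=\cdots=l_t.
\end{equation}
We will attach $t(K+1)$ columns to each index $l$. Their weights will encode a monotone path in the grid $\{0,\ldots,K\}^t$, and there are roughly $t^{tK}$ such paths. Condition~\eqref{eq:sumfree} lets us choose the $L$ paths independently, while all of them share one small set of auxiliary columns.

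\begin{proposition}\label{prop:lower}
For integers $t\ge2$ and $K\ge1$ there is an integer $g=g(t,K)=O(tK\log^2(tK))$, with an absolute implied constant, for which the following holds. Suppose that $\F^r$ contains a $t$-colored sum-free set of size $L$. Then some matrix with at most $r+g$ rows and at most $tL(K+1)+g$ columns has a coset polyhedron with at least
\begin{equation}\label{eq:count}
\left(\frac{t^K}{2tK+2}\right)^{tL}
\end{equation}
positive vertices.
\end{proposition}

\begin{IEEEproof}
\emph{The coset.} Let $J=\lfloor\log(tK)\rfloor+1$. Throughout, the indices range over
\[
1\le b\le t,\quad1\le l\le L,\quad0\le i\le K,\quad0\le j<J,\quad0\le\lambda\le tK,\quad y\in\{0,1\}.
\]
We write $\lambda=\sum_j\lambda_j2^j$ in binary. The columns are divided into $T=t+1+tJ$ groups:
\begin{itemize}
\item for each $b$, a group of \emph{main} columns $(b,l,i)$;
\item one group of columns $[\lambda]$;
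\item for each $(b,j)$, a group of columns $[b,j,i,y]$.
\end{itemize}
The columns of the last two kinds are \emph{auxiliary}, and they form the set $Y$. The coset $\cC_\sigma$ consists of the binary vectors $v$ that have an odd number of ones in each group and satisfy, over $\F$,
\begin{align}
\sum_{b,l,i}v(b,l,i)\,\bz_{b,l}&=0,\label{eq:c1}\\
\sum_lv(b,l,i)+\sum_yv[b,j,i,y]&=0\qquad\forall b,j,i,\label{eq:c2}\\
\sum_{\lambda:\,\lambda_j=1}v[\lambda]+\sum_iv[b,j,i,1]&=0\qquad\forall b,j.\label{eq:c3}
\end{align}
This system has $r+O(tKJ)$ rows, and $|Y|=O(tKJ)$. Each column has a one in exactly one of the $T$ group rows, so it differs from $0$ and from $\sigma$. Auxiliary columns in the same group differ in the rows~\eqref{eq:c2} or~\eqref{eq:c3}. Hence an auxiliary column differs from every other column.

A member of $\cC_\sigma$ has either exactly one $1$ in each group, or at least $T+2$ ones. In the first case,~\eqref{eq:c1} and~\eqref{eq:sumfree} force its main columns to have a common index $l$. By~\eqref{eq:c2} and~\eqref{eq:c3}, the members of this kind are exactly the vectors
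\[
v_{l,\bi,\lambda}=\{(b,l,i_b)\}_b\ \cup\ \{[\lambda]\}\ \cup\ \{[b,j,i_b,\lambda_j]\}_{b,j},
\]
where $\bi=(i_1,\ldots,i_t)\in\{0,\ldots,K\}^t$. We write $|\bi|=\sum_bi_b$.

\emph{The auxiliary weights.} Put $E=(tK)^2+T$. Let $p$ be the least integer with $3^p\ge2T^2E$, and put $W=\lfloor3^p/T\rfloor$. Then $p=O(\log(tK))$ and $W\ge2TE$. Since $T\ge4$ and $TW\le3^p<T(W+1)$, we have
\begin{equation}\label{eq:W}
(T+2)(W-E)\ge3^p,\qquad2(W-E)\ge W+E,\qquad W+E\le3^p/2.
\end{equation}
We work with the scaled weights $\omega=3^p\pi$. On $Y$ we prescribe the integers
\begin{equation}\label{eq:aux}
\omega[\lambda]=W+\lambda^2,\qquad\omega[b,j,i,y]=W-2^{j+1}iy.
\end{equation}
They lie in $[W-E,W+E]$, because $2^JK\le2tK^2\le(tK)^2$. Put $W_0=(3^p-(T-t)W)/t$, so that $W\le W_0\le W+T$. Any $\omega$ satisfying~\eqref{eq:aux} has
\begin{equation}\label{eq:slack}
\omega\cdot v_{l,\bi,\lambda}-3^p=\sum_b\big(\omega(b,l,i_b)-W_0\big)-|\bi|^2+(\lambda-|\bi|)^2.
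\end{equation}
Apply Proposition~\ref{prop:pin}, with the $\gamma_a$ equal to the numbers~\eqref{eq:aux} divided by $3^p$. It adds $O(p|Y|)$ rows and columns and gives a face $\Phi$. Let $g$ be the larger of two numbers: the number of rows other than~\eqref{eq:c1}, and the number of columns that are not main. Then $g$ depends only on $t$ and $K$, and $g=O(tK\log^2(tK))$.

\emph{A feasible point for each choice of paths.} A \emph{path} goes from $(0,\ldots,0)$ to $(K,\ldots,K)$ in $tK$ steps, each of which raises one coordinate by $1$. Choose a path for each $l$. For $i\ge1$, let $k(b,l,i)\in\{1,\ldots,tK\}$ be the step at which the $l$th path raises coordinate $b$ to the value $i$. Complete~\eqref{eq:aux} by
\begin{equation}\label{eq:main}
\omega(b,l,i)=W_0+\sum_{i'=1}^i\big(2k(b,l,i')-1\big).
\end{equation}
The sum over $b$ in~\eqref{eq:slack} is now a sum of $|\bi|$ distinct positive odd numbers. It is therefore at least $|\bi|^2$, with equality when $\bi$ lies on the $l$th path. Thus every $v_{l,\bi,\lambda}$ has scaled weight at least $3^p$, and $v_{l,\bi,|\bi|}$ is tight for each $\bi$ on the $l$th path.

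The weights~\eqref{eq:main} also lie in $[W-E,W+E]$. By~\eqref{eq:W}, every vector with at least $T+2$ ones has scaled weight at least $3^p$. So $3^{-p}\omega\in\cP_\sigma$. Moreover, let $a\in Y$, and let $u\ne\{a\}$ be a set of main and auxiliary columns with sum $\bh_a$. Then $u$ has at least two elements, so $\omega\cdot u\ge2(W-E)\ge\omega_a$. By Proposition~\ref{prop:pin}, $3^{-p}\omega$ extends to a point of $\Phi$.

\emph{Distinct vertices.} Consider the face of $\Phi$ on which $v_{l,\bi,|\bi|}$ is tight for every $l$ and every $\bi$ on the $l$th path. We have shown that it is nonempty, so it contains a vertex of the enlarged coset polyhedron. This vertex satisfies~\eqref{eq:aux}. Subtracting the equations~\eqref{eq:slack} for consecutive points of a path shows that it also satisfies
\[
\omega(b,l,i)-\omega(b,l,i-1)=2k(b,l,i)-1>0\qquad\forall b,\ l,\ i\ge1.
\]
Hence the vertex determines all $L$ paths. Moreover, its zero coordinates are among the $tL$ columns $(b,l,0)$.

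The number of paths is $M=(tK)!/(K!)^t$. This is the largest of at most $(tK+1)^t$ multinomial coefficients whose sum is $t^{tK}$. So $M\ge(t^K/(tK+1))^t$. Of the $M^L$ vertices that we have found, at least $M^L2^{-tL}$ have the same zero set $Z$, and this number is at least~\eqref{eq:count}.

Finally, puncture the code and the coset at $Z$. This does not increase the redundancy. The coset polyhedron of the punctured coset is the face $\{\pi:\pi_a=0\ \forall a\in Z\}$, with the coordinates in $Z$ omitted. Our vertices become positive vertices of this polyhedron.
\end{IEEEproof}

\section{The growth rate of the number of facets}\label{sec:rate}

We use the binary case of the following theorem of Lov\'asz and Sauermann.

\cite[Theorem 1.3]{LS}: For fixed $t\ge3$, the group $\F^r$ contains a $t$-colored sum-free set of size at least $\Gamma_t^{\,r-O(\sqrt r)}$, where $\Gamma_t=\min_{0<x<1}(1+x)x^{-1/t}$.

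The minimum is attained at $x=1/(t-1)$, so $\Gamma_t=2^{h(1/t)}$. For $t=2$, the pairs $(\bz,\bz)$ form a set of size $2^r$. Thus, for every fixed $t\ge2$, there are $t$-colored sum-free sets of size $2^{r/\rho_t-o(r)}$, with $\rho_t$ as in~\eqref{eq:rho}. Sets of any smaller size are obtained by discarding indices $l$.

\begin{theorem}\label{thm:main}
Fix $t\ge1$. Let $n\to\infty$ and $m/\log n\to\rho$, where $\rho_t<\rho<\rho_{t+1}$. Then
\[
F(n,m)=(2t)^{n+o(n)}.
\]
The lower bound holds even if only facets that miss the origin are counted. For $t\ge2$ it is attained by codes of minimum distance at least $3$.
\end{theorem}

\begin{IEEEproof}
By~\eqref{eq:beta}, $\beta\le n^{\rho/\rho_{t+1}+o(1)}$, so $(2n^2)^\beta=2^{o(n)}$. Proposition~\ref{prop:upper} gives the upper bound. For $t=1$, the single parity-check code gives the lower bound. Each of the $2^{n-1}$ odd vectors is cut off by the facet through its $n$ neighbors, and only $n$ of these facets contain the origin.

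Let $t\ge2$, and fix a large $K$. Then $g=g(t,K)$ is a constant. Put
\[
r=m-g,\qquad L=\left\lfloor\frac{n-g}{t(K+1)}\right\rfloor.
\]
For large $n$ we have $2^{r/\rho_t-o(r)}=n^{\rho/\rho_t-o(1)}\ge L$, so Proposition~\ref{prop:lower} applies. After appending zero rows, it gives a matrix with $m$ rows and at most $n$ columns, and a coset polyhedron with $V$ positive vertices, where
\[
\log V\ge tL\big(K\log t-\log(2tK+2)\big)=(1-\epsilon_K-o(1))\,n\log t.
\]
Here $\epsilon_K\to0$ as $K\to\infty$.

At a positive vertex every column lies in a tight vector. Hence no column is zero, and equal columns have equal weights. Also, no tight vector contains two equal columns. Keep one column from each class of equal columns, and let $n'$ be the number that remain. The linear map $\R^n\to\R^{n'}$ that adds up the coordinates in each class is surjective and takes tight vectors to tight vectors. So the $V$ vertices restrict to $V$ distinct positive vertices for the reduced matrix.

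Proposition~\ref{prop:upper} gives $V\le t^{n'}2^{o(n)}$, and therefore $n'\ge(1-\epsilon_K-o(1))n$. By Lemma~\ref{lem:facets}, the polytope of the reduced code has at least
\[
V\big(2^{n'-m}-(n+1)^m\big)\ge(2t)^{(1-\epsilon_K-o(1))n}
\]
facets that miss the origin. Since $\rho>1$, we can append further distinct nonzero columns until the length is $n$. The resulting code has minimum distance at least $3$. The previous polytope is a face of the new one, and this face contains the origin. So the number of facets that miss the origin does not decrease. Letting $K\to\infty$ completes the proof.
\end{IEEEproof}

\begin{theorem}\label{thm:large}
If $m\le n$ and $\rho=m/\log n\to\infty$, then $F(n,m)=\rho^{(1+o(1))n}$.
\end{theorem}

\begin{IEEEproof}
For the upper bound take $t=\lceil\rho\log^2\rho\rceil$. Since $h(x)\le x\log(e/x)$, we have $\rho\,h(1/(t+1))\to0$. So $\beta=n^{o(1)}$, and Proposition~\ref{prop:upper} gives $\log F(n,m)\le(1+o(1))n\log\rho$.

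For the lower bound take
\[
K=\lceil\log\rho\rceil,\qquad t=\left\lfloor\frac\rho{\log^4\rho}\right\rfloor,\qquad L=\left\lfloor\frac{n-g}{t(K+1)}\right\rfloor.
\]
Both $g=g(t,K)$ and $t(K+1)$ are $O(\rho/\log\rho)$, which is $o(m)$ and $o(n)$. Hence $tLK=(1-o(1))n$. Here an elementary sum-free set suffices. Give the indices $l$ distinct labels of $\lceil\log n\rceil$ bits, and use vectors that consist of $t-1$ blocks of this length. For $b<t$, let $\bz_{b,l}$ hold the label of $l$ in block $b$ and zeros elsewhere. Let $\bz_{t,l}$ hold that label in every block. Then~\eqref{eq:sumfree} holds with $r=(t-1)\lceil\log n\rceil=o(m)$. By Proposition~\ref{prop:lower}, Lemma~\ref{lem:facets} and monotonicity,
\[
\log F(n,m)\ge tL\big(K\log t-\log(2tK+2)\big)=(1-o(1))\,n\log\rho.
\]
\end{IEEEproof}

\emph{Discussion.} For $m\le n$, the two theorems show that $F(n,m)=2^{O(n)}$ if and only if $m=O(\log n)$. For $m=\lfloor(1-R)n\rfloor$ with $0<R<1$ fixed, Theorem~\ref{thm:large} gives $n^{(1-o(1))n}$ facets. Here $R$ is the design rate, as in Section~\ref{sec:intro}; the checks may be dependent, so the actual rate is at least $R$. At a critical value $\rho=\rho_t$, $t\ge2$, monotonicity places all limit points of $F(n,m)^{1/n}$ in $[2t-2,2t]$.

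\section{Computing the polytope of a constituent code}\label{sec:alg}

The proof of the upper bound yields an alternative to the double description method.

\begin{algorithm}\label{alg}
The input is $H$ and an integer $t\ge1$.
\begin{enumerate}
\item Output the inequalities $0\le c_a\le1$.
\item For each nonzero syndrome $\sigma$ and each basis $B$, list the vertices of $\cP_{\sigma,B}$.
\item For each such vertex $\pi$ and each $s\in\cC_\sigma$, output~\eqref{eq:ineq}.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:alg}
The solution set of the inequalities output by Algorithm~\ref{alg} is $\cQ(\cC)$. If $t$ is fixed and $m/\log n\to\rho<\rho_{t+1}$, the algorithm can be run in time $(2t)^{n+o(n)}$.
\end{proposition}

\begin{IEEEproof}
By Lemma~\ref{lem:exchange}, all the inequalities are valid, and they include those of Lemma~\ref{lem:desc}.

Under the stated assumption, $\beta\log n=o(n)$. So the pairs $(\sigma,B)$ can be listed in time $2^{o(n)}$. Each system~\eqref{eq:PB1}--\eqref{eq:PB3} has at most $n+n\beta+(n+1)^t2^\beta=2^{o(n)}$ inequalities, with coefficients in $\{0,\pm1\}$. It is satisfied by the all-one vector.

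Apply the usual lexicographic perturbation~\cite{Schrijver}, which subtracts $\epsilon^k$ from the right side of the $k$th inequality for a sufficiently small $\epsilon>0$. At each vertex of the perturbed polyhedron exactly $n$ constraints hold with equality. Every vertex of $\cP_{\sigma,B}$ is obtained from one of these sets of $n$ equations by putting $\epsilon=0$. By Lemma~\ref{lem:volume}, the perturbed polyhedron has at most $t^n2^{o(n)}$ vertices. Its graph is connected, so we can find one vertex by linear programming and visit all the others by pivoting. The work per vertex is polynomial in the size of the system, and hence is $2^{o(n)}$. Step 3 multiplies the total by at most $2^{n+o(n)}$.
\end{IEEEproof}

\emph{Discussion.} The output may contain redundant inequalities. This does not affect the calculation of the fractional distance of a GLDPC code. Every nonzero vertex of the fundamental polytope meets with equality some listed inequality that is strict at the origin. Conversely, each such inequality defines a face that misses the origin. So, for $\rho<\rho_{t+1}$, it suffices to solve $(2t)^{n+o(n)}$ LPs per constraint node. For $\rho\in(\rho_t,\rho_{t+1})$, Theorem~\ref{thm:main} shows that the facet-by-facet procedure of~\cite{FWK,BG} solves this many in the worst case.

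\section{Numerical Results}\label{sec:num}

Table~\ref{tab} lists the first critical values. For $\rho$ strictly between $\rho_t$ and $\rho_{t+1}$, the growth rate is the entry $2t$ in the last row.

\begin{table}[h]
\caption{Critical values of $m/\log n$ and the growth rates that follow them.}\label{tab}
\centering
\begin{tabular}{c|cccccccccc}
$t$&1&2&3&4&5&6&7&8&9&10\\\hline
$\rho_t$&0&1&1.089&1.233&1.385&1.538&1.690&1.840&1.987&2.132\\
$2t$&2&4&6&8&10&12&14&16&18&20
\end{tabular}
\end{table}

Hamming and extended Hamming codes have $\rho=1<\rho_3$, so their polytopes have at most $4^{n+o(n)}$ facets. Primitive double-error-correcting BCH codes have $\rho=2<\rho_{10}$, and at most $18^{n+o(n)}$ facets. For three errors, $\rho=3<\rho_{17}\approx3.098$, and the bound is $32^{n+o(n)}$. For these particular families we claim only the upper bounds. The terms $o(n)$ are not negligible at short lengths.

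\section{Conclusion}\label{sec:conc}

We have determined the worst-case size of a facet description of a binary linear constituent code in two regimes. First, when $m/\log n$ tends to a point of $(\rho_t,\rho_{t+1})$, it is $(2t)^{n+o(n)}$. Second, when $m\le n$ and $m/\log n\to\infty$, it is $(m/\log n)^{(1+o(1))n}$. In the first regime, a complete description can be computed within a factor $2^{o(n)}$ of this size. The exact behavior at the critical values, and the corresponding question for the nonbinary constituent codes of~\cite{BG}, are not settled here.

\end{document}
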